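# Linear Quadratic Regulation under One $H_\infty$ Constraint Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed $H_2/H_\infty$ control asks for the feedback gain of least nominal cost among those that meet a worst-case disturbance bound. The tractable formulations for static gains replace the nominal cost by an upper bound, and the complexity of the original problem has remained open. We prove that it is strongly NP-hard, in continuous and in discrete time. This holds when the whole state is measured, the gain is unrestricted, and both norms are taken of the same transfer matrix. The proof builds on a mechanism identified by Ma, Chen, Zhou and Huang in robust constrained reinforcement learning: worst-case evaluation can make the objective and the constraint see different models of one system. We also show that the problem can have superpolynomially many non-global local minima. If the two criteria have different state weights, it is NP-hard to approximate even within exponential factors. If they also have different disturbance inputs, the exact problem is complete for the existential theory of the reals.

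## 1 Introduction

A controller is usually expected to perform well under typical noise and to remain acceptable under the worst disturbance. For linear systems these requirements are measured by the $H_2$ and $H_\infty$ norms. Under state feedback each can be handled alone by Riccati equations, and direct policy search converges globally for each (Fazel et al., 2018; Guo & Hu, 2022).

Their combination has been studied since Bernstein & Haddad (1989) and Khargonekar & Rotea (1991), who minimize an upper bound on the $H_2$ cost. Halder et al. (1998) considered the true cost over static state-feedback gains and described the mixed problem as largely open. The recent landscape analysis of Pai et al. (2026) starts from the true problem and also passes to the upper bound. This leaves a basic question:

> ***Q1:*** *Can the linear quadratic regulator (LQR) cost be minimized over static gains in polynomial time, subject to an $H_\infty$ constraint?*

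We show that **it cannot, unless P = NP**. Our starting point is the two-state counterexample to strong duality of Ma et al. (2025) for robust constrained Markov decision processes (MDPs). There the objective is evaluated at one end of an interval of transition probabilities, and the constraint at the other end. One policy must serve two models, and the duality gap closes when the models coincide.

We carry this mechanism over to linear systems and make it programmable. We build a single channel whose $H_2$ and $H_\infty$ norms respond to two separately designed models. The worst-case model checks a system of quadratic equations. The nominal model makes it expensive for the controller to read the states that perform the check. A second question follows:

> ***Q2:*** *Does the problem become benign if we accept approximate or locally optimal gains?*

The same construction answers this negatively. Our contributions are as follows.

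1. **Strong NP-Hardness:** In Section 3 we prove hardness for $\dot x=Ax+Bu+w$ with the single output $(Q^{1/2}x,u)$, where $Q\succ0$, and for its discrete-time counterpart. The data are polynomially bounded, the constraint is strictly feasible, and inverse-polynomial errors are allowed in both norms.

2. **Inapproximability and Spurious Local Minima:** In Section 4 we show that two different state weights make approximation NP-hard within $2^{d^c}$ for every constant $c$, where $d$ is the state dimension. We also give single-channel instances with $2^{\Omega(d^{1/4})}$ non-global local minimizers.

3. **Exact Complexity:** The general two-channel decision problem is complete for $\exists\mathbb R$, the class of problems reducible to the existential theory of the reals.

### 1.1 Related Work

**Mixed $H_2/H_\infty$ Control.** The upper-bound problem has a convex reformulation (Khargonekar & Rotea, 1991). Policy optimization solves its single-channel case globally (Zhang et al., 2021), and all its stationary points are global minimizers even with two outputs (Pai et al., 2026). For the true cost, the methods we know for static gains are iterative or local and have no global polynomial-time guarantee (Halder et al., 1998; Apkarian et al., 2008; Arzelier et al., 2010). Over dynamic controllers of unrestricted order the true problem is convex but infinite-dimensional (Scherer, 1995), and the optimal controller need not have finite order (Megretski, 1994).

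**Complexity of Linear Control.** Bilinear matrix inequalities are NP-hard in general (Toker & Özbay, 1995), as is stabilization with entrywise bounds on the gain (Blondel & Tsitsiklis, 1997). Unconstrained static output-feedback stabilization was recently proved NP-hard (Löfberg, 2026; Ahmadi et al., 2026; Barkai & Shames, 2026) and $\exists\mathbb R$-complete (Liu, 2026). These stabilization results restrict the gain or hide part of the state, so they do not cover our problem. We know of no earlier hardness result for mixed $H_2/H_\infty$ design with unrestricted state feedback.

**One Policy for Two Models.** From Ma et al. (2025) we take the mechanism described above, but we use none of their theorems. A related effect appears in Feinberg (2000), where several discount factors make optimization over stationary policies NP-hard in constrained MDPs. Two of our tools are classical. Narrow-band weights are standard in $H_\infty$ design, and the bordered matrix in (3) is of the type studied in norm-preserving completions (Parrott, 1978).

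## 2 Preliminaries and Problem Formulation

### 2.1 Nominal and Worst-Case Costs

Consider a plant with rational data,
$$\dot x=Ax+Bu+E_0w_0+E_1w_1,\qquad z_j=C_jx+D_ju\quad(j=0,1).$$
A real gain $K$ is *stabilizing* if $M=A+BK$ is Hurwitz. Put $\Phi(s)=(sI-M)^{-1}$. Under $u=Kx$, the transfer matrix from $w_k$ to $z_j$ is $T_{jk}=(C_j+D_jK)\Phi E_k$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and
$$\|T\|_2^2=\frac1{2\pi}\int_{\mathbb R}\|T(\mathrm i\omega)\|_F^2\,d\omega,\qquad \|T\|_\infty=\sup_\omega\|T(\mathrm i\omega)\|.$$
The *nominal cost* is $J(K)=\|T_{00}\|_2^2$ and the *worst-case cost* is $H(K)=\|T_{11}\|_\infty$. Both are $+\infty$ if $K$ is not stabilizing. In discrete time, the next state replaces $\dot x$, Schur stability replaces Hurwitz stability, and the norms are taken on the unit circle.

### 2.2 Mixed $H_2/H_\infty$ State Feedback

The problem is
$$\min_K\ J(K)\qquad\text{s.t.}\qquad H(K)\le1.\tag{1}$$

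**Definition 2.1.** An instance has a *common disturbance* if $E_0=E_1=I$ and $z_j=(Q_j^{1/2}x,u)$ with rational $Q_0,Q_1\succ0$. It is *single-channel* if also $Q_0=Q_1=Q$.

In a single-channel instance, $J$ is the ordinary LQR cost and $H$ is the $H_\infty$ norm of the same closed loop.

### 2.3 Quadratic Systems

A *quadratic system* consists of matrices $G_1,\dots,G_\ell\in[-1,1]^{n\times n}$ and an integer $N\ge n+\ell$ such that every $NG_j$ is integral. A *solution* is a vector $y\in\mathbb R^n$ with
$$y_1=1,\qquad y^\top G_jy=0\quad(j=1,\dots,\ell).$$
It is *bounded* if $|y_a|\le N$ for all $a$.

A *formula* is a list of triples of distinct Boolean variables $y_2,\dots,y_n$. An assignment *satisfies* it if exactly one variable of each triple equals $1$. Deciding satisfiability is NP-complete (Schaefer, 1978). The quadratic system of a formula has $N=n+\ell$, the equation $y_a^2-y_1y_a=0$ for each variable, and the equation $y_1(y_a+y_{a'}+y_{a''}-y_1)=0$ for each triple.

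## 3 Mixed $H_2/H_\infty$ State Feedback Is NP-Hard

**Theorem 3.1.** *Problem (1) is strongly NP-hard for single-channel instances, in continuous time and in discrete time. More precisely, from a formula one can compute in polynomial time an instance $(A,B,Q)$ and rationals $J^*,\varepsilon>0$, with all numerators and denominators polynomially bounded, such that:*

1. *some gain has $H\le1-\varepsilon$;*
2. *if the formula is satisfiable, some gain has $J\le J^*-\varepsilon$ and $H\le1-\varepsilon$;*
3. *any gain with $J\le J^*+\varepsilon$ and $H\le1+\varepsilon$ yields a satisfying assignment by rescaling and rounding some of its entries.*

We give the construction and outline its analysis here. Appendix A contains the proof.

### 3.1 Construction of the Hard Instance

Fix a quadratic system and put $m=n+2$. Steps (i)–(iv) define a two-channel plant $\mathcal P$, and step (v) merges its channels. The small parameters $\mu,\eta,\kappa$ and the large parameter $\lambda$ are chosen in Appendix A.

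***(i) Core.*** The core state is $\xi=(p,q)\in\mathbb R\times\mathbb R^n$. The control is $u=(b,V)\in\mathbb R^n\times\mathbb R^{n\times n}$, viewed as one vector. The worst-case disturbance is $w_1=(w^1,\dots,w^m)$. Let $t_k=e_k$ for $k\le n$, let $t_{n+1}=\mathbf 1$ be the all-ones vector, and set
$$\dot p=-p+w^m,\qquad \dot q=-q+b+\sum_{k=1}^{n+1}t_kw^k.$$

***(ii) Residuals.*** Each input $w^k$ has an associated vector $r_k$, linear in $(\xi,u)$:
$$\begin{aligned}
r_k&=\big(b,\ (Ve_a)_{a\ne k}\big)\qquad(k\le n),\\
r_{n+1}&=\big(b,\ (Ve_a-Ve_1)_{a\ge2}\big),\\
r_m&=\big(b_1-p,\ V_{11}-q_1,\ V-V^\top,\ (\operatorname{tr}G_j^\top V)_{j\le\ell}\big).
\end{aligned}$$

***(iii) Worst-case channel.*** Define the frequencies, band-pass filters and selectors
$$\omega_k=3k,\qquad F_k(s)=\frac{s}{s^2+s+\omega_k^2},\qquad \Psi_k=F_k\prod_{l\ne k}(1-F_l).$$
The worst-case output is
$$z_1=\big((F_kw^k)_{k\le m},\ (\mu\Psi_kr_k)_{k\le m}\big).$$
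A *section of type $k$* with scalar input $\sigma$ is the system
$$\dot h_1=-h_1-\omega_kh_2+\sigma,\qquad \dot h_2=\omega_kh_1.$$
It provides $h_1=F_k\sigma$ and $\sigma-h_1=(1-F_k)\sigma$. Each $w^k$ drives one section of type $k$. Each scalar entry of $r_k$ drives its own cascade of $m$ sections realizing $\Psi_k$, with $F_k$ last.

Let $h$ collect the states of all sections, which we call the *monitors*, and let $x=(\xi,h)$. This defines $A$, $B$, $E_1$ and $z_1=C_1x$. The parameter $\mu$ occurs only in $C_1$.

***(iv) Nominal channel.*** Put strong noise on the monitors and penalize the control:
$$E_0=\operatorname{diag}(I_\xi,\ \eta^{-1}I_h),\qquad z_0=(E_0^{-1}x,\ u).$$
We write $J_{\mathcal P}$, $H_{\mathcal P}$ and $T_{jk}$ for the costs and transfer matrices of this plant.

***(v) Merging.*** Let $m'=\dim z_1$, $\delta=\kappa^4$ and $\theta=1-\delta^2(\frac12+\frac\eta4)$. Add states $f\in\mathbb R^m$ and $g\in\mathbb R^{m'}$ and a disturbance $w_2\in\mathbb R^{m'}$:
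$$\begin{aligned}
\dot x&=Ax+Bu+\kappa E_0w_0+\delta E_1w_1,\qquad \dot f=\lambda(w_1-f),\qquad \dot g=\lambda(w_2-g),\\
z&=\big(\kappa z_0,\ \ \delta C_1x+\theta g,\ \ \theta f\big).
\end{aligned}\tag{2}$$
Both $J$ and $H$ are now taken from $(w_0,w_1,w_2)$ to $z$, and the controller may read all of $(x,f,g)$. A change of coordinates puts (2) in single-channel form.

### 3.2 Analysis of the Hard Instance

**The Worst-Case Model.** At frequency $\omega_k$, the output $F_kw^k$ alone has gain one. Thus $H_{\mathcal P}\le1$ forces the response of $r_k$ to $w^k$ to vanish at that frequency. For a gain that ignores the monitors, the first $n+1$ of these conditions force the dependence of $V$ on $q$ to have the form $\beta q^\top$. The last condition then produces a solution of the quadratic system.

**The Nominal Model.** A controller that reads the monitors can recognize the input and pass the tests without solving the equations. However, the monitors carry noise of size $\eta^{-1}$ and do not feed the core. Ignoring them keeps $J_{\mathcal P}$ bounded independently of $\eta$, whereas reading them passes this noise to $u$.

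**Two Models in One Channel.** Let $\varphi=\lambda/(s+\lambda)$. If the gain ignores $f$ and $g$, the transfer matrix of (2) is
$$\begin{pmatrix}\kappa^2T_{00}&\kappa\delta T_{01}&0\\ \kappa\delta T_{10}&\delta^2T_{11}&\theta\varphi I\\ 0&\theta\varphi I&0\end{pmatrix}.\tag{3}$$
Since $\delta\ll\kappa$, its squared $H_2$ norm is a constant plus roughly $\kappa^4\|T_{00}\|_2^2$. At moderate frequencies its largest singular value is roughly $\theta+\delta^2\|T_{11}(\mathrm i\omega)\|/2$. The objective therefore sees $T_{00}$ and the constraint sees $T_{11}$. These play the roles of the two extreme transition kernels in Ma et al. (2025). Reading $f$ or $g$ is expensive because their variances are of order $\lambda$.

**Implications.** Unless P = NP, no algorithm finds an $\varepsilon$-optimal and $\varepsilon$-feasible gain in time polynomial in $1/\varepsilon$ and the unary size of the data. Polynomial dependence on $\|Q^{-1}\|$ does not help, because this quantity is also polynomially bounded in our instances. In particular, the statement covers primal-dual and primal-only policy optimization with exact knowledge of the model.

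## 4 Approximation, Local Minima and Exact Complexity

The proofs for this section are in Appendix B.

### 4.1 Hardness of Approximation

The constant term in the $H_2$ norm of (3) makes the gap in Theorem 3.1 additive. A separate state weight for the objective removes that term.

**Theorem 4.1.** *In either time domain, from a formula and an integer $\rho\ge1$ one can compute a strictly feasible common-disturbance instance and $J^*>0$ such that:*

1. *if the formula is satisfiable, some gain has $H<1$ and $J\le J^*$;*
2. *otherwise, every gain with $H\le1$ has $J>\rho J^*$.*

*The running time is polynomial in the size of the formula and $\log\rho$, and the state dimension $d$ does not depend on $\rho$. Hence, for every constant $c$, approximating (1) within the factor $2^{d^c}$ is NP-hard.*

### 4.2 Spurious Local Minima

The next result needs no complexity assumption.

**Theorem 4.2.** *For every $n\ge2$ there is a continuous-time single-channel instance with $O(n^4)$ states for which (1) has at least $2^{n-1}-1$ local minimizers that are not global. They lie in different connected components of one set $\{K:J(K)\le J^*,\ H(K)\le1\}$.*

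### 4.3 Exact Complexity

**Theorem 4.3.** *Given a continuous-time plant as in Section 2.1 and a rational $J^*\ge0$, deciding whether some gain has $J\le J^*$ and $H\le1$ is $\exists\mathbb R$-complete.*

### 4.4 Discussion

**Comparison with Pai et al. (2026).** The continuous-time instances of Theorems 3.1, 4.1 and 4.2 satisfy the standing assumptions of that paper: the plant is stable, the weights and noise covariance are positive definite, and the constraint is strictly feasible. On these instances the upper-bound cost has no spurious stationary point. The difficulty therefore comes entirely from restoring the true cost.

**Scope.** The tolerance on $H$ in Theorem 3.1 is inverse-polynomial. We do not prove hardness when the constraint may be violated by a constant factor. Theorem 4.3 uses singular weights and non-strict inequalities, whereas Theorems 3.1 and 4.1 need neither. All the results concern static gains.

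## 5 Conclusion

Adding one $H_\infty$ constraint to LQR makes the optimal static gain strongly NP-hard to compute. As in robust constrained MDPs, the objective and the constraint can respond to different models inside one system. Unless P = NP, an efficient general method must change the cost, relax the constraint, or enlarge the controller class. The complexity under a constant-factor relaxation of the constraint remains open.

## A Proof of Theorem 3.1

### A.1 Conventions

Fix a quadratic system and an integer $\rho\ge1$, and put $\Gamma=N\rho\ge2$. Only Theorem 4.1 uses $\rho>1$. Besides the parameters of Section 3.1 we need a cost bound $\nu\ge1$ and a time step $\tau$. The parameters
$$\mu,\quad\nu,\quad\eta,\quad\kappa,\quad\lambda,\quad\tau$$
are integer powers of $\Gamma$. Their exponents are absolute constants, fixed in this order.

We write $X\lesssim Y$ if $X\le\Gamma^cY$ for a constant $c$ independent of the input. The constant may depend on exponents already fixed, but never on the one being chosen or on later ones. All dimensions, as well as $\|A\|,\|B\|,\|E_1\|,\|C_1\|$, are bounded by polynomials in $n+\ell$.

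For a gain $K$ of $\mathcal P$, write $Kx=K^\xi\xi+K^hh$, and write the map $K^\xi$ as
$$b=\alpha p+Sq,\qquad V=Wp+\mathcal B(q),\tag{4}$$
where $\mathcal B$ is linear. The *decoded vector* is $y(K)=(1,\alpha_2,\dots,\alpha_n)$.

We use two kinds of *designated gains*.

- For a bounded solution $y$, the gain $K_y$ sets $b=yp$ and $V=yq^\top$.
- If the system comes from a formula, the gain $K^\circ$ sets $b=e_1p$ and $V=\hat qV^\circ$. Here $V^\circ_{11}=1$, $V^\circ_{1a}=V^\circ_{a1}=V^\circ_{aa}=\frac13$ for $a\ge2$, and the other entries vanish. The scalar $\hat q$ is
$$\hat q=\frac{(1-\omega_m^2)h_1+2\omega_mh_2}{(1+\omega_m^2)^2},$$
where $(h_1,h_2)$ is the state of the section driven directly by $w^m$.

The gain $K^\circ$ reads a monitor. It serves only to show strict feasibility.

### A.2 Supporting Lemmas

The first lemma collects standard Lyapunov estimates.

**Lemma A.1.** *Let $M$ be Hurwitz of order $d$, let $\Phi=(sI-M)^{-1}$, and let $M^\top P+PM+Z^\top Z=0$.*

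1. *For a real unit vector $e$, $\ \|Ze\|^2\le2(e^\top Pe)^{1/2}\|P\|^{1/2}\|M\|$.*
2. *For a complex vector $e$ and $x=\Phi(\mathrm i\omega)e$, $\ \|Zx\|^2\le2\|P\|\|x\|\|e\|$.*
3. *$\|\Phi\|_\infty\le2\|\Phi\|_2^2$ and $\|\Phi\|_2^2\le d(1+\|M\|)(1+\|\Phi\|_\infty^2)$.*

*Proof.* We have $P\succeq0$ and $\|Ze\|^2=-2e^\top PMe$, so Cauchy–Schwarz gives item 1. For item 2, the identity $Mx=\mathrm i\omega x-e$ gives $\|Zx\|^2=2\operatorname{Re}x^*Pe$.

Taking $Z=I$, so that $\|P\|\le\operatorname{tr}P=\|\Phi\|_2^2$, yields the first part of item 3. For the second part, split the integral at $|\omega|=2(1+\|M\|)$ and use $\|\Phi(\mathrm i\omega)\|\le2/|\omega|$ beyond that point. ∎

Next we bound the filters. Let $A_h$ be the monitor block of $A$.

**Lemma A.2.** *On the imaginary axis, $|F_k|^2+|1-F_k|^2=1$. Moreover, $F_k(\mathrm i\omega_k)=1$ and $|\Psi_k(\mathrm i\omega_k)|\ge\frac12$. The matrix $A_h$ is Hurwitz, and $\|(sI-A_h)^{-1}\|_\infty\le9m$.*

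*Proof.* The first two claims follow from $F_k(\mathrm i\omega)=\mathrm i\omega/(\omega_k^2-\omega^2+\mathrm i\omega)$. For $l\ne k$, the same formula gives $|F_l(\mathrm i\omega_k)|\le1/(3|k-l|)$. Hence
$$|\Psi_k(\mathrm i\omega_k)|^2\ge1-\sum_{l\ne k}\frac1{9(k-l)^2}\ge1-\frac{\pi^2}{27}>\frac14.$$
A section of type $k$ is stable and has resolvent
$$\mathcal R_k(s)=\frac1{s^2+s+\omega_k^2}\begin{pmatrix}s&-\omega_k\\ \omega_k&s+1\end{pmatrix}.$$
At $s=\mathrm i\omega$, the squared modulus of the denominator is at least $\max\{\omega^2,\omega_k^2-\frac14\}$. Thus $\|\mathcal R_k\|_\infty\le3$.

The resolvent of a cascade is block triangular with $m$ block rows. Each off-diagonal block below the diagonal is $-\mathcal R_ke_1e_1^\top\mathcal R_l$ times a product of factors $1-F_j$, so its norm is at most $9$. Finally, $A_h$ is a direct sum of cascades and single sections. ∎

The following lemma shows that the designated gains pass all tests.

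**Lemma A.3.** *For $K=0$ and for every designated gain, $K$ is stabilizing and $\|K\|,\|\Phi\|_\infty,\|\Phi\|_2\lesssim1$. One can choose $\mu$ and $\nu$ so that, for every $\eta\le1$, each designated gain has $H_{\mathcal P}\le1$, and*
$$J_{\mathcal P}(K_y)\le(1+\|K_y\|^2)\|\Phi\|_2^2\le\nu.\tag{5}$$

*Proof.* Order the states in four blocks: the section driven by $w^m$, then $p$, then $q$, then the other monitors. Each closed loop in question is block triangular in this order. Its diagonal blocks are $-I$ or direct summands of $A_h$, and its other blocks have norm $\lesssim1$. Lemmas A.2 and A.1(3) give the first claim.

Under $K_y$ the monitors affect neither $\xi$ nor $u$. Therefore $K_y\Phi E_0=K_y\Phi$. Also, $E_0^{-1}\Phi E_0$ equals $\Phi$ with its $(h,\xi)$ block multiplied by $\eta$. This proves (5) for a suitable $\nu$.

Write $r_k=\sum_lR_{kl}(s)w^l$ in closed loop, so that $\|R_{kl}\|_\infty\lesssim1$. We claim that on the imaginary axis
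$$\|\Psi_kR_{kl}\|\lesssim|1-F_l|\qquad\text{for all }k,l.\tag{6}$$
For $l\ne k$ this follows from $|\Psi_k|\le|1-F_l|$. It remains to consider $l=k$.

*The gain $K_y$.* An input $w^k$ with $k\le n+1$ gives $p=0$, $b=0$ and $q$ proportional to $t_k$. Then $V$ is proportional to $yt_k^\top$, so $r_k=0$. The input $w^m$ gives $b=yp$, $q=yp/(s+1)$ and $V=yy^\top p/(s+1)$. Since $y$ is a solution, $r_m=0$. Thus $R_{kk}=0$ for all $k$.

*The gain $K^\circ$.* An input $w^k$ with $k\le n+1$ gives $u=0$, so $r_k=0$. The matrix $V^\circ$ is symmetric and satisfies $\operatorname{tr}G_j^\top V^\circ=0$ for all $j$. Hence the only nonzero entry of $R_{mm}$ is the response of $\hat q-q_1$, namely
$$\frac{(1-\omega_m^2)s+2\omega_m^2}{(1+\omega_m^2)^2(s^2+s+\omega_m^2)}-\frac1{(s+1)^2}.$$
This vanishes at $s=\pm\mathrm i\omega_m$. It therefore equals $(1-F_m)(c_1s+c_2)/(s+1)^2$ with $|c_1|,|c_2|\lesssim1$, which proves (6).

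By (6) and Cauchy–Schwarz, a small enough $\mu$ gives
$$\sum_k\|\mu\Psi_kr_k\|^2\le\sum_l|1-F_l|^2|w^l|^2$$
at every frequency. Adding $\sum_l|F_l|^2|w^l|^2$ and using Lemma A.2 yields $\|z_1\|\le\|w_1\|$. ∎

Conversely, any gain that is acceptable to both models nearly solves the equations.

**Lemma A.4.** *For small enough $\eta$ the following holds. If $J_{\mathcal P}(K)\le5\rho\nu$ and $\|T_{11}(\mathrm i\omega_k)\|\le1+\eta$ for all $k$, then*
$$|y(K)^\top G_j\,y(K)|\le\tfrac1{100}\qquad(j=1,\dots,\ell).\tag{7}$$

*Proof.* No constant hidden in this proof depends on $\eta$.

*Step 1: the gain almost ignores the monitors.* Let $P$ solve $M^\top P+PM+E_0^{-2}+K^\top K=0$. Then $J_{\mathcal P}(K)=\operatorname{tr}(E_0PE_0)\ge\|P\|$. Lemma A.1(1) gives, for every stabilizing $K$,
$$\|K\|^2\le2J_{\mathcal P}(K)\,(\|A\|+\|B\|\|K\|).\tag{8}$$
So $\|K\|,\|M\|\lesssim1$. A unit vector $e$ supported on the monitors has $e^\top Pe\le\eta^2J_{\mathcal P}(K)$. Applying Lemma A.1(1) again gives $\|K^h\|^2\lesssim\eta$.

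*Step 2: the residuals are small.* Fix $k$ and consider the response $x=\Phi(\mathrm i\omega_k)E_1e_k$, $u=Kx$. Lemma A.1(2) gives $\|\xi\|^2+\|u\|^2\lesssim\|x\|$. The monitors are driven only by $\xi$, $u$ and $w_1$, so Lemma A.2 gives $\|x\|\lesssim1+\|\xi\|+\|u\|$. Together these imply $\|x\|\lesssim1$.

The entry $F_kw^k$ of $z_1$ equals $1$ for every gain. Hence $1+\mu^2\|r_k\|^2/4\le(1+\eta)^2$. Write $\approx$ for equality up to an error $\lesssim\sqrt\eta$. We have shown that
$$u\approx K^\xi\xi,\qquad r_k\approx0.\tag{9}$$

*Step 3: the first $n+1$ tests.* Let $k\le n+1$. Then $p=0$, $b\approx0$, and $(1+\mathrm i\omega_k)q=b+t_k\approx t_k$. By (4) and (9),
$$St_k\approx0,\qquad(1+\mathrm i\omega_k)V\approx\mathcal B(t_k).$$
The tests $k\le n$ give $S\approx0$ and $\mathcal B(e_k)e_a\approx0$ for $a\ne k$. By linearity, $\mathcal B(\mathbf 1)e_a\approx\mathcal B(e_a)e_a$. Test $n+1$ then gives $\mathcal B(e_a)e_a\approx\beta$ for all $a$, where $\beta:=\mathcal B(e_1)e_1$ is real. Consequently, $\mathcal B(q)\approx\beta q^\top$ for every complex $q$ with $\|q\|\lesssim1$.

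*Step 4: the last test.* Let $k=m$ and $\zeta=1+\mathrm i\omega_m$. Then
$$p=\zeta^{-1},\qquad b\approx\zeta^{-1}\alpha,\qquad q\approx\zeta^{-2}\alpha,\qquad V\approx\zeta^{-1}W+\zeta^{-2}\beta\alpha^\top.$$
From $b_1-p\approx0$ we get $\alpha_1\approx1$. Consider the real-linear map
$$v\mapsto\operatorname{Re}(\zeta^2v)-\omega_m^{-1}\operatorname{Im}(\zeta^2v).$$
It has norm $\lesssim1$, sends $\zeta^{-1}$ to $0$, and sends $\zeta^{-2}$ to $1$. Applying it to the remaining entries of $r_m\approx0$ gives
$$\beta_1\alpha_1\approx\alpha_1,\qquad\beta\alpha^\top\approx\alpha\beta^\top,\qquad\beta^\top G_j\alpha\approx0.$$
Recall that $\|\alpha\|,\|\beta\|\lesssim1$. The first relation gives $\beta_1\approx1$. The first column of the second gives $\beta\approx\alpha\approx y(K)$. The third then gives $|y(K)^\top G_jy(K)|\lesssim\sqrt\eta$, and a small enough $\eta$ yields (7). ∎

We now show that the merged plant (2) preserves both models. Write its gains as $\tilde K=[K\ \ L_1\ \ L_2]$, so that $u=Kx+L_1f+L_2g$. The closed loop is block triangular, so $\tilde K$ is stabilizing exactly when $K$ is. Let $U_j$ be the closed-loop transfer matrix from $w_j$ to $u$, and put
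$$\mathcal J(\tilde K)=J_{\mathcal P}(K)+\frac{\|U_1\|_2^2+\|U_2\|_2^2}{2\kappa^2},\qquad J_{\rm off}=\frac{\theta^2\lambda(m+m')}2,\qquad\varepsilon=\frac{\eta\delta^2}8.$$

**Lemma A.5.** *For small enough $\kappa$ and then large enough $\lambda$:*

1. *If $K$ is designated and $\tilde K=[K\ 0\ 0]$, then $H(\tilde K)\le1-\varepsilon$ and $J(\tilde K)\le J_{\rm off}+\kappa^4(J_{\mathcal P}(K)+1)$.*
2. *Every stabilizing $\tilde K$ has $J(\tilde K)\ge J_{\rm off}+\kappa^4(\mathcal J(\tilde K)-1)$.*
3. *If $\mathcal J(\tilde K)\le5\rho\nu$ and $H(\tilde K)\le1+\varepsilon$, then (7) holds.*

*Proof.* *Item 1.* The transfer matrix is (3). Since $\eta$ is now fixed, Lemma A.3 gives $\|T_{jk}\|_2,\|T_{jk}\|_\infty\lesssim1$. Using $\|\varphi\|_2^2=\lambda/2$, we obtain
$$J(\tilde K)=J_{\rm off}+\kappa^4J_{\mathcal P}(K)+\kappa^2\delta^2\big(\|T_{01}\|_2^2+\|T_{10}\|_2^2\big)+\delta^4\|T_{11}\|_2^2.$$
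The last two terms are $\lesssim\kappa^{10}$, so their sum is at most $\kappa^4$ for small $\kappa$.

The norm of a block matrix is at most the norm of any matrix of upper bounds on its block norms. Since $\|T_{11}\|_\infty\le1$ and $|\varphi|\le1$, the lower right $2\times2$ block of (3) has norm at most
$$\left\|\begin{pmatrix}\delta^2&\theta\\ \theta&0\end{pmatrix}\right\|=\frac{\delta^2}2+\sqrt{\theta^2+\frac{\delta^4}4}\le1-\frac{\eta\delta^2}4+\delta^4\le1-\frac{\eta\delta^2}5.$$
For small $\kappa$, the upper left block has norm at most $\frac12$. The two remaining blocks have norm at most some $\chi\lesssim\kappa\delta$. Therefore
$$H(\tilde K)\le\left\|\begin{pmatrix}1/2&\chi\\ \chi&1-\eta\delta^2/5\end{pmatrix}\right\|\le1-\frac{\eta\delta^2}5+4\chi^2\le1-\varepsilon.$$
The middle inequality holds because the diagonal entries differ by at least $\frac14$. These estimates hold for every $\lambda>0$.

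*Item 2.* The squared $H_2$ norm is a sum over blocks, and we keep four contributions.

- The block from $w_0$ to $\kappa z_0$ contributes $\kappa^4J_{\mathcal P}(K)$.
- The blocks from $w_1,w_2$ to $\kappa u$ contribute $\kappa^2(\|U_1\|_2^2+\|U_2\|_2^2)$.
- The block from $w_1$ to $\theta f$ contributes $\theta^2\lambda m/2$.
- The block from $w_2$ to $\delta C_1x+\theta g$ equals $\delta YU_2+\theta\varphi I$, where $Y=C_1(sI-A)^{-1}B$.

Lemma A.3 with $K=0$ gives $\|Y\|_2\lesssim1$. Using $|\operatorname{tr}(YU_2)|\le\|Y\|_F\|U_2\|_F$ and Cauchy–Schwarz, the last contribution is at least
$$\frac{\theta^2\lambda m'}2-2\delta\|Y\|_2\|U_2\|_2\ \ge\ \frac{\theta^2\lambda m'}2-\frac{\kappa^2}2\|U_2\|_2^2-2\kappa^6\|Y\|_2^2.$$
For small $\kappa$ we have $2\kappa^6\|Y\|_2^2\le\kappa^4$. Summing proves item 2, again for every $\lambda$.

*Item 3.* Now $\kappa$ is fixed. From $J_{\mathcal P}(K)\lesssim1$ we get $\|K\|\lesssim1$ by (8), and $\|\Phi\|_2\lesssim1$ because $\|E_0^{-1}\Phi E_0\|_2^2\le J_{\mathcal P}(K)$. Lemma A.1(3) gives $\|\Phi\|_\infty\lesssim1$. The hypothesis also gives $\|U_j\|_2\lesssim1$. Since
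$$U_1=\delta K\Phi E_1+(I+K\Phi B)L_1\varphi,\qquad U_2=(I+K\Phi B)L_2\varphi,$$
we have $\sqrt{\lambda/2}\,\|L_j\|_F=\|L_j\varphi\|_2\lesssim1+\|L_j\|_F$. For large $\lambda$ it follows that $\|L_j\|\lesssim\lambda^{-1/2}$.

The transfer matrix from $(w_1,w_2)$ to the last two outputs of (2) is
$$\begin{pmatrix}\delta^2T_{11}+\delta C_1\Phi BL_1\varphi&\ \theta\varphi I+\delta C_1\Phi BL_2\varphi\\ \theta\varphi I&0\end{pmatrix}.$$
At $s=\mathrm i\omega_k$ we have $|\varphi-1|\le\omega_k/\lambda$. For large $\lambda$, this matrix is therefore within $\varepsilon$ of
$$\Theta=\begin{pmatrix}\delta^2T_{11}(\mathrm i\omega_k)&\theta I\\ \theta I&0\end{pmatrix},$$
so $\|\Theta\|\le1+2\varepsilon$.

Let $\sigma=\|T_{11}(\mathrm i\omega_k)\|$, and take unit vectors with $T_{11}(\mathrm i\omega_k)v_1=\sigma v_2$. Pairing $\Theta\,(v_1,v_2)/\sqrt2$ with $(v_2,v_1)/\sqrt2$ gives
$$\theta+\frac{\delta^2\sigma}2\le\|\Theta\|\le1+\frac{\eta\delta^2}4.$$
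By the definition of $\theta$, this says $\sigma\le1+\eta$. Lemma A.4 now applies. ∎

The last lemma passes to discrete time. To a common-disturbance instance $(A,B,Q_0,Q_1)$ associate the discrete-time instance $(I+\tau A,\ B,\ \tau^2Q_0,\ \tau^2Q_1)$. Let $J_\tau(K)$ and $H_\tau(K)$ be its costs at the gain $\tau K$.

**Lemma A.6.** *Every $K$ satisfies $J_\tau(K)\ge\tau J(K)$ and $H_\tau(K)\ge H(K)$. Conversely, let $0<\varepsilon'\le1$, and consider stabilizing gains for which the dimension, $1/\varepsilon'$, $\|Q_j\|$, $\|K\|$, $\|M\|$ and $\|\Phi\|_\infty$ are all $\lesssim1$. For small enough $\tau$, these gains satisfy*
$$J_\tau(K)\le\tau(1+\varepsilon')J(K),\qquad H_\tau(K)\le H(K)+\varepsilon'.$$

*Proof.* Let $Z_j$ be $Q_j^{1/2}$ stacked over $K$. The discrete closed-loop matrix is $I+\tau M$, and its transfer matrices are $Z_j\Phi((z-1)/\tau)$.

For the lower bounds we may assume that $I+\tau M$ is Schur, so $M$ is Hurwitz. The points $z=1+\mathrm i\tau\omega$ have modulus at least one, and the maximum principle gives $H\le H_\tau$. Define $X$ and $X_\tau$ by
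$$MX+XM^\top+I=0,\qquad X_\tau=(I+\tau M)X_\tau(I+\tau M)^\top+I.$$
Then $J=\operatorname{tr}(Z_0XZ_0^\top)$ and $J_\tau=\tau^2\operatorname{tr}(Z_0X_\tau Z_0^\top)$. Expanding the second equation gives $M(\tau X_\tau)+(\tau X_\tau)M^\top+I\preceq0$. Hence $\tau X_\tau\succeq X$ and $J_\tau\ge\tau J$.

For the upper bounds, $\|X\|\le\|\Phi\|_2^2\lesssim1$, so we can arrange $\tau\|M\|^2\|X\|\le\varepsilon'/2$. The matrix $\hat X=(1+\varepsilon')X/\tau\succ0$ then satisfies
$$\hat X-(I+\tau M)\hat X(I+\tau M)^\top=(1+\varepsilon')(I-\tau MXM^\top)\succeq I.$$
Thus $I+\tau M$ is Schur and $X_\tau\preceq\hat X$, which bounds $J_\tau$.

Finally, let $|z|=1$ and $s=(z-1)/\tau$, so that $\operatorname{Re}s=-\tau|s|^2/2$. Choose $\Omega\lesssim1$ with $\Omega\ge2\|M\|$ and $2\|Z_1\|/\Omega\le\varepsilon'$. If $|s|\ge\Omega$, then $\|Z_1\Phi(s)\|\le\varepsilon'$. Otherwise $s$ is within $\tau\Omega^2/2$ of the imaginary axis. For small $\tau$, the resolvent identity then gives
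$$\|Z_1\Phi(s)\|\le H(K)+\tau\Omega^2\|Z_1\|\|\Phi\|_\infty^2\le H(K)+\varepsilon'.\qquad∎$$

### A.3 Proof of the Main Theorem

Take the quadratic system of the formula and set $\rho=1$.

*Normal form.* The disturbance matrix of (2) and the state part of its output are
$$\tilde E=\begin{pmatrix}\kappa E_0&\delta E_1&0\\0&\lambda I&0\\0&0&\lambda I\end{pmatrix},\qquad\tilde C=\begin{pmatrix}\kappa E_0^{-1}&0&0\\ \delta C_1&0&\theta I\\0&\theta I&0\end{pmatrix}.$$
Both are square and invertible, and their inverses have norm $\lesssim1$. Use $\tilde E^{-1}(x,f,g)$ as the state and $\kappa u$ as the control. This maps gains bijectively, preserves $J$ and $H$, and gives a single-channel instance with $Q=\tilde E^\top\tilde C^\top\tilde C\tilde E\succ0$.

Every entry has magnitude $\lesssim1$ and denominator dividing $16\Gamma^c$ for a constant $c$. The instance is computable in time polynomial in $n$, $\ell$ and $\log\Gamma$. We continue to describe gains in the coordinates of (2).

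*Continuous time.* Put $J^*=J_{\rm off}+\kappa^4(\nu+2)$ and note that $\varepsilon\le\kappa^4$. Lemma A.5(1) applied to $K^\circ$ gives item 1 of the theorem. A satisfying assignment gives a bounded solution $y$, and Lemma A.5(1) together with (5) gives item 2.

For item 3, suppose that $J(\tilde K)\le J^*+\varepsilon$ and $H(\tilde K)\le1+\varepsilon$. Lemma A.5(2) gives $\mathcal J(\tilde K)\le\nu+4\le5\nu$. By Lemma A.5(3), $y=y(K)$ satisfies (7). Since $|y_a(y_a-1)|\le0.01$, each $y_a$ is within $0.02$ of $0$ or $1$. After rounding, the sum over each triple is an integer within $0.07$ of $1$. The rounded vector therefore satisfies the formula.

*Discrete time.* Apply Lemma A.6 to the normal form with $\varepsilon'=\varepsilon/(2+2J^*)$. Its hypotheses hold for the designated gains by Lemma A.3. Their costs satisfy $H_\tau\le1-\varepsilon/2$, and for $K_y$ also $J_\tau\le\tau(J^*-\varepsilon/2)$. The lower bounds of Lemma A.6 hold for every gain. All three items follow with threshold $\tau J^*$ and tolerance $\tau\varepsilon/2$. ∎

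## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Use the plant (2) for the given formula and $\rho$, and keep its output $z$ for the constraint. For the objective use
$$z'=\big(\kappa z_0,\ \kappa^2\lambda^{-1}f,\ \kappa^2\lambda^{-1}g\big),$$
with cost $J'$. The coordinate change of Section A.3 gives a common-disturbance instance whose dimension is independent of $\rho$. The gain $K^\circ$ shows strict feasibility.

If $y$ is a satisfying assignment, then $[K_y\ 0\ 0]$ has $H\le1-\varepsilon$ and
$$J'=\kappa^4J_{\mathcal P}(K_y)+\kappa^2\delta^2\|T_{01}\|_2^2+\frac{\kappa^4(m+m')}{2\lambda}\le2\kappa^4\nu,$$
provided $\kappa$ is small enough and $\lambda$ is large enough.

Every stabilizing gain has $J'\ge\kappa^4\mathcal J$, by the first two contributions in the proof of Lemma A.5(2). So a gain with $H\le1$ and $J'\le5\rho\kappa^4\nu$ satisfies (7) by Lemma A.5(3), and it rounds to a satisfying assignment. This proves the theorem with $J^*=4\kappa^4\nu$. In discrete time, apply Lemma A.6 with $\varepsilon'=\varepsilon/2$ and use the threshold $\tau J^*$. ∎

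### B.2 Proof of Theorem 4.2

Take $\rho=1$, a large integer $N$, and the equations
$$y_a\,(y_a/N-y_1)=0\qquad(a=2,\dots,n).$$
The solutions form the set $\{1\}\times\{0,N\}^{n-1}$ and are bounded. The residuals have $O(n^3)$ entries in total, so (2) has $O(n^4)$ states.

With $J^*$ as in Section A.3, let $\mathcal S=\{\tilde K:J\le J^*,\ H\le1\}$. In the normal form, Lemma A.1 bounds the gain and the closed-loop resolvent on $\{J\le J^*\}$. Limits of such gains are therefore stabilizing. Since $J$ and $H$ are continuous on stabilizing gains, $\mathcal S$ is compact.

By Lemma A.5(2) and (3), every member of $\mathcal S$ satisfies (7). This excludes $y_a(K)=N/2$. The signs of $y_a(K)-N/2$ thus split $\mathcal S$ into $2^{n-1}$ disjoint compact pieces. Each piece contains a gain $[K_y\ 0\ 0]$ and so is nonempty.

A minimizer of $J$ on a piece is a local minimizer of (1). Indeed, a sufficiently close feasible gain of smaller cost would lie in $\mathcal S$ and in the same piece.

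It remains to compare costs. The quantities $\|A\|$ and $\|B\|$ are bounded in terms of $n$ alone. So is $J_{\mathcal P}(K_{e_1})$, by the first inequality in (5) and the resolvent bounds in the proof of Lemma A.3. On every piece other than that of $K_{e_1}$ we have $\|K\|>N/2$. For large $N$, inequality (8) therefore gives $J_{\mathcal P}(K)>J_{\mathcal P}(K_{e_1})+2$ on those pieces. By Lemma A.5(1) and (2), their minimizers cost strictly more than $[K_{e_1}\ 0\ 0]$. ∎

### B.3 Proof of Theorem 4.3

*Hardness.* It is $\exists\mathbb R$-complete to decide whether equations of the forms $v=1$, $v+v'=v''$ and $vv'=1$ have a solution with all variables in $[\frac12,2]$ (Abrahamsen et al., 2022). Express the range of each variable by $(2v-1)(2-v)=\bar v^2$ with a new variable $\bar v$. Homogenize with $y_1$, and divide the coefficients by $N=n+\ell+5$. This gives a quadratic system all of whose solutions are bounded.

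Use steps (i)–(iii) of the construction with $\mu$ from Lemma A.3. Replace the nominal channel by $E_0=\operatorname{diag}(0,I_h)$ and $z_0=u$, and set $J^*=0$.

If $y$ is a solution, then $K_y$ has $H\le1$ by Lemma A.3. It has $J=0$ because the monitors do not affect $u$.

Conversely, suppose that $J(K)=0$ and $H(K)\le1$. Then $K\Phi E_0\equiv0$, and its leading term at infinity gives $K^h=0$. For the unit input $w^k$ at frequency $\omega_k$, we have $1+\mu^2\|r_k\|^2/4\le1$, so $r_k=0$. Thus (9) holds with equality. Steps 3 and 4 of Lemma A.4 then hold with equality and need no norm bounds. Hence $y(K)$ is a solution.

*Membership.* We quantify existentially over $K$ and write each condition as a polynomial-size system of real equations and inequalities.

- The matrix $M$ is Hurwitz if and only if $MYY^\top+YY^\top M^\top+I=0$ for some real square $Y$.
- In that case, $J=\operatorname{tr}\big((C_0+D_0K)X(C_0+D_0K)^\top\big)$, where $X$ is the unique solution of $MX+XM^\top+E_0E_0^\top=0$.
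- Put $\Delta(s)=\det(sI-M)$ and $Z(s)=\Delta(s)T_{11}(s)$. The Faddeev–LeVerrier recursion specifies their coefficients by polynomially many equations of bounded degree. The condition $H\le1$ says that the Hermitian matrix polynomial
$$\Pi(\omega)=|\Delta(\mathrm i\omega)|^2I-Z(\mathrm i\omega)^*Z(\mathrm i\omega)$$
is positive semidefinite for all real $\omega$.

The degree of $\Pi$ is at most $2d$, where $d$ is the state dimension. By the matrix Fejér–Riesz theorem on the line (Jakubovič, 1970), such a polynomial is positive semidefinite on $\mathbb R$ if and only if it equals $\Xi(\omega)^*\Xi(\omega)$ for a square complex matrix polynomial $\Xi$ of degree at most $d$. Quantifying over the real and imaginary parts of the coefficients of $\Xi$, and equating coefficients, completes the sentence. ∎
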